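# MINIMAX PRECISION OF STOCHASTIC OPTIMIZATION FROM CENSORED DATA, UP TO UNIVERSAL CONSTANTS

Claude

*Autonomous unpublished manuscript*

We study a stochastic program whose distribution is known only through independently right-censored records and one moment bound. Substituting the product-limit estimate, with its missing mass suitably placed, is shown to be minimax optimal up to a universal factor. This holds for the mean uniform error of the expected cost. It also holds for the mean regret of the computed solution, taken in the worst case over the deterministic part of the cost. The factor does not depend on the sample size, the censoring distributions, the moment bound or the random cost, of which only measurability and integrability conditions are required. The optimal precision is given by an explicit supremum of Rademacher averages.

*Keywords:* stochastic optimization, censored data, product-limit estimate, minimax regret, Rademacher average

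*Classification:* 62N02, 62C20, 90C15

## 1. INTRODUCTION

A stochastic program with a deterministic and a random cost component has the form

$$\phi^*(F)=\inf_{v\in \boldsymbol V}\phi_F(v),\qquad \phi_F(v)=c(v)+E_F\,\varphi(\xi,v). \tag{1}$$

Here $\xi$ is a random scenario with distribution $F$, typically a lifetime. The known function $c$ takes values in $(-\infty,\infty]$, so it also expresses constraints. When $F$ is unknown and the data are right-censored, it is natural to replace $F$ by the Kaplan–Meier product-limit estimate (PLE) $F_N$ and to use a minimizer $v_N^*$ of $\phi_{F_N}$.

Volf [16], continuing the work of Kaňková [9] on complete data, asked how much precision is lost through censoring. He considered Lipschitz costs and a censoring tail no lighter than a power of the lifetime tail, and obtained almost sure rates for the optimal value. He left open the rate of the *regret* $\phi_F(v_N^*)-\phi^*(F)$, which is the loss actually incurred. Two further questions lie behind that paper. What is the best precision that censored data permit for a given cost function, and does the PLE attain it?

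The classical theory answers them in the regular asymptotic regime. It gives limit laws (Gill [6], Stute [15], Akritas [1]) and asymptotic minimaxity (Wellner [17]). Finite-sample upper bounds are due, among others, to Bitouzé, Laurent and Massart [3], Goldberg [7] and, with covariates, Ausset, Clémençon and Portier [2]. They either weight the error by the censoring tail or keep that tail away from zero. Precise regret results are available for the newsvendor cost (Hssaine and Sinclair [8], Kumar and Mouchtaki [10]).

The present paper answers both questions for general costs and every sample size, up to universal constants. The censoring times may have arbitrary distributions, provided they are independent of each other and of the scenarios. The distribution $F$ ranges over a class $\{E_F\psi\le 1\}$, where $\psi\geq0$ is any measurable function that vanishes somewhere. We introduce a quantity $\rho_N$ and prove two statements:

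- For every $c$, the mean regret of the PLE solution is at most $5200\,\rho_N$.
- In the worst case over $c$ and $F$, no method has mean regret below $\rho_N/250$, even if it is tailored to $c$ and is told all the censoring times.

The same type of result holds for the uniform error of the expected cost. We need no finite horizon, no continuity or entropy condition on $\varphi$, and no relation between the two tails. The mass left over by the PLE must be placed by the rule in Section 2. Remark 2 explains why neither a completion of the PLE nor the worst case over $c$ can be omitted.

Several ideas come from earlier work. The martingale representation of the PLE is a discrete form of that in [1, 6], and the term-by-term comparison of a martingale with an independent sum follows Kwapień and Woyczyński [11]. The quantity $\rho_N$ is a relative of the Hellinger modulus of Donoho and Liu [4]. A lower bound by a difference of two Rademacher averages appears, for supervised learning with absolute loss, in Rakhlin and Sridharan [12].

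Section 2 describes the model and derives moment bounds for the PLE. Section 3 defines $\rho_N$ and proves three inequalities. The main results are in Section 4. In Section 5 we evaluate $\rho_N$ for Lipschitz costs and for the maintenance problem of [16].

## 2. CENSORING MODEL AND PRODUCT-LIMIT ESTIMATE

### 2.1. The data and the estimate

Let $\Xi$ be a measurable space of scenarios, and let the measurable function $y:\Xi\to R$ give the duration of a scenario. In the basic case $\Xi\subset R$ and $y(s)=s$. In general, a scenario may also carry a cause of failure, a claim size or any other information revealed by the event.

Let $\xi_1,\dots,\xi_N$ be independent with distribution $F$. The censoring times $Z_1,\dots,Z_N\in(-\infty,\infty]$ are mutually independent and independent of the $\xi_i$. They need not be identically distributed, so fixed censoring times and complete data are included. The $i$th record consists of $X_i=\min(y(\xi_i),Z_i)$, of $\delta_i=1[y(\xi_i)\le Z_i]$ and, only if $\delta_i=1$, of $\xi_i$. Put

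$$g(t)=\frac1N\sum_{i=1}^N P(Z_i\ge t). \tag{2}$$

Fix a measurable function $\psi:\Xi\to[0,\infty)$ with $\psi(o)=0$ for some scenario $o$, and let $\mathcal F_\psi=\{F:\int\psi\,\mathrm dF\le1\}$.

Sort the records by $X_i$, with uncensored records first in a tie. Write $[s]$ for the unit mass at $s$. The PLE is

$$F_N=\sum_{i=1}^N w_i[\xi_{(i)}]+\Big(1-\sum_{i=1}^Nw_i\Big)[e(X_{(N)})],\qquad w_i=\frac{\delta_{(i)}}{N-i+1}\prod_{j<i}\Big(\frac{N-j}{N-j+1}\Big)^{\delta_{(j)}}. \tag{3}$$

Tied uncensored records receive equal weights. The missing mass $1-\sum w_i$ is positive only if the last record is censored. It is placed by a measurable *completion rule* $e$. For every $z$ smaller than the duration of some scenario we require

$$g\big(y(e(z))\big)\le g(z+),\qquad \psi(e(z))\le1+\psi(s)\quad\text{whenever } y(s)>z. \tag{4}$$

**Remark 1.** Suppose that $\Xi$ is an interval with least element $0$, $y(s)=s$, $\psi$ is nondecreasing and $g$ is continuous. Then $e(z)=\max(z,0)$ satisfies (4). This is Efron's convention [5] of treating the largest observation as uncensored, and it depends on none of $\varphi$, $\psi$, $g$.

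In general there is a rule depending only on $\psi$. For $j=0,1,\dots$, choose a sequence in $\{\psi\le j\}$ whose durations tend to $t_j=\sup\{y(s):\psi(s)\le j\}$. Given $z$, take the least $j$ with $t_j>z$, and let $e(z)$ be the first term of the $j$th sequence with duration above $z$. If $y(s)>z$, then $j\le\lceil\psi(s)\rceil$, so (4) holds.

### 2.2. Uniform distributions on a finite list

In this subsection $F$ is uniform on a list $s_1,\dots,s_n$, with repetitions allowed. The general case will be reduced to this one. Number the list so that the durations $y_k=y(s_k)$ satisfy $y_1\ge\dots\ge y_n$. Thus *time runs from $k=n$ down to $k=1$*. Write $\xi_i=s_{\ell_i}$ with independent uniform labels $\ell_i$, and put

$$R_k=\#\{i:\ell_i\le k,\ Z_i\ge y_k\},\qquad D_k=\#\{i:\ell_i=k,\ Z_i\ge y_k\},$$

$$S_k=k/n,\qquad g_k=g(y_k),\qquad r_k=ER_k=Ng_kS_k.$$

The numbers $R_k$, $g_k$ and $r_k$ are nondecreasing in $k$. Let $\hat S_n=1$ and $\hat S_{k-1}=\hat S_k(1-D_k/R_k)$, where $0/0=0$. The PLE assigns the mass $\hat S_kD_k/R_k$ to the $k$th item of the list. We shall use the implication

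$$R_k=0,\ \hat S_k>0\quad\Longrightarrow\quad\text{the missing mass is }\hat S_k\ \text{ and }\ X_{(N)}<y_k. \tag{5}$$

Indeed, the last record is then censored, and it would be counted in $R_k$ if $X_{(N)}\ge y_k$.

Let $Q_k$ be uniform on $s_1,\dots,s_k$, and put

$$M_k=\sum_{j>k}\hat S_j\frac{D_j}{R_j}[s_j]+\hat S_kQ_k.$$

Then $M_n=F$. For $k\ge2$ and $R_k>0$ we have $M_{k-1}-M_k=\eta_kx_k$, where

$$\eta_k=\hat S_k\Big(\frac{D_k}{R_k}-\frac1k\Big)1[R_k>0],\qquad x_k=[s_k]-Q_{k-1}. \tag{6}$$

Let $\mathcal G_k$ be generated by all the $Z_i$, the $R_j$ with $j\ge k$ and the $D_j$ with $j>k$. Given $\mathcal G_k$, the count $D_k$ is binomial with parameters $R_k$ and $1/k$. Hence the $\eta_k$ are martingale differences.

Let $k_0$ be the least $k\ge2$ with $r_k\ge1$, or $n+1$ if there is none, and let $I=\{k_0,\dots,n\}$. Let $\tau$ be the largest $k\le n$ such that $k<k_0$ or $R_k=0$. Then

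$$M_\tau-F=\sum_{k\in I}\eta_kx_k,\qquad\text{and}\qquad r_k\ge k/k_0\ \text{ for } k\in I. \tag{7}$$

**Proposition 1.** Put $m_k=\hat S_k/S_k$ and

$$\Gamma=\max\{r_k/R_k:R_k>0\},\qquad \Theta=Ng(X_{(N)}+)\,F\{s:y(s)>X_{(N)}\},$$

with $\max\emptyset=0$. Then

1. $Em_\tau^2\le5$ and $E\max_{k\ge\tau}m_k^2\le20$;
2. $E\Gamma^2\le36$ and $E\Theta^2\le2$;
3. $E\int\psi\,\mathrm dF_N\le1+\int\psi\,\mathrm dF$.

*Proof.* 1. Let $L_k=\#\{i:Z_i\ge y_k\}$ and $R'=R_k-D_k$. Permuting the labels of these $L_k$ units changes no $R_j$ or $D_j$ with $j\ge k$. Given $\mathcal G_k$ and $D_k$, the $R'$ survivors therefore form a uniform subset of these units, and $R_{k-1}$ is hypergeometric. By Vandermonde's identity,

$$E\Big[\frac1{R_{k-1}+1}\,\Big|\,\mathcal G_k,D_k\Big]=\frac{\sum_{j\ge0}\binom{R'+1}{j+1}\binom{L_k-R'}{L_{k-1}-j}}{(R'+1)\binom{L_k}{L_{k-1}}}\le\frac{L_k+1}{(R'+1)(L_{k-1}+1)}.$$

Define

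$$U_k=\frac{\hat S_k^2\,(L_k+1)}{S_k\,(R_k+1)}\,1[R_k>0].$$

For $k\geq2$, on $\{R_k>0\}$,

$$E[U_{k-1}\mid\mathcal G_k]\le\frac{\hat S_k^2(L_k+1)}{S_{k-1}R_k^2}\,E\Big[\frac{R'^2}{R'+1}\,\Big|\,\mathcal G_k\Big]\le U_k,$$

because $R'^2/(R'+1)\le R'R_k/(R_k+1)$ and $E[R'\mid\mathcal G_k]=R_kS_{k-1}/S_k$. On $\{R_k=0\}$ both $U_k$ and $U_{k-1}$ vanish. Since $U_n\le1$, we get $E[U_k\mid Z_1,\dots,Z_N]\le1$. Moreover,

$$E\frac1{L_k+1}=\int_0^1Et^{L_k}\,\mathrm dt\le\int_0^1\exp\big(-Ng_k(1-t)\big)\,\mathrm dt\le\frac1{Ng_k}.$$

For $k\in I$, these two bounds and (7) give

$$E\Big(\frac{\eta_k}{S_{k-1}}\Big)^2=\frac1{k-1}\,E\,\frac{m_k^2\,1[R_k>0]}{R_k}\le\frac2{(k-1)r_k}\le\frac{2k_0}{k(k-1)}.$$

The sum over $I$ is at most $2k_0/(k_0-1)\le4$. The stopped sequence

$$m_{\max(k,\tau)}=1-\sum_{j\in I,\,j>k}\eta_j/S_{j-1}$$

is a martingale. Orthogonality and Doob's inequality prove the first assertion.

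2. Such bounds are classical (cf. [14]), and we verify the constants. Fix $x>0$, and let $k(j)$ be the least $k$ with $r_k>xj$, if there is one. If $\Gamma>x$, then $R_{k(j)}\le j$ for some $j\ge1$. Each $R_k$ is a sum of independent indicators, so

$$P(R_{k(j)}\le j)\le2^jE2^{-R_{k(j)}}\le\big(2\exp(-x/2)\big)^j.$$

Summation gives $P(\Gamma>x)\le\min\{1,4\exp(-x/2)\}$. Hence $(E\Gamma^2)^{1/2}\le2\ln4+2\sqrt2<6$.

Next, $Ng(t+)F\{y>t\}=\sum_iP(X_i>t)$. Thus $\Theta>x$ means that all $X_i$ lie in the left half-line $H$ on which this sum exceeds $x$. If $H$ is nonempty, then $\sum_iP(X_i\notin H)\ge x$. By independence, $P(\Theta>x)\le\exp(-x)$, and so $E\Theta^2\le2$.

3. Let $\tau'$ be the largest $k$ such that $k=1$ or $R_k=0$. Then $M_{\tau'}-F=\sum_{k\ge2}\eta_kx_k$ has mean zero. If $R_{\tau'}>0$, then $F_N=M_1=M_{\tau'}$. Otherwise $F_N$ arises from $M_{\tau'}$ by moving the mass $\hat S_{\tau'}Q_{\tau'}$ to $e(X_{(N)})$. By (4) and (5), this raises the integral of $\psi$ by at most one. $\square$

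## 3. PRELIMINARY RESULTS

For a family $\mathcal H$ of functions on $\Xi$ and a signed measure $\nu$, write $\|\nu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\int h\,\mathrm d\nu|$. The subscript is omitted when $\mathcal H$ is fixed. For a pair of scenarios $p=(s,s')$ put

$$\Delta_p=[s]-[s'],\qquad\Psi_p=1+\psi(s)+\psi(s'),\qquad g_p=g\big(\min(y(s),y(s'))\big).$$

The number $g_p$ is the average probability that a unit is followed long enough to tell $s$ from $s'$.

A *configuration* $\mathcal C$ is a finite list of pairs $p_i$ with masses $a_i\ge0$; pairs may be repeated. With independent uniform signs $\varepsilon_i$, let

$$A(\mathcal C)=\sum_ia_i\Psi_{p_i},\qquad B(\mathcal C)=\sum_iNg_{p_i}a_i^2\Psi_{p_i},\qquad\operatorname{Rad}(\mathcal C)=E\Big\|\sum_i\varepsilon_ia_i\Delta_{p_i}\Big\|. \tag{8}$$

The central quantity of the paper is

$$\rho_N(\mathcal H)=\sup\{\operatorname{Rad}(\mathcal C):\ A(\mathcal C)+B(\mathcal C)\le1\}. \tag{9}$$

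Informally, it measures how far costs can be moved by transfers of mass that respect the moment bound and are too small to be detected individually.

In this section $\rho=\rho_N(\mathcal H)$ is finite. We use two standard facts (see [11]). First, $\operatorname{Rad}$ is nondecreasing in each $a_i$. Second, $E\|\sum\chi_ix_i\|\le2E\|\sum\varepsilon_i|\chi_i|x_i\|$ for fixed vectors $x_i$ and independent centered variables $\chi_i$, independent of the signs.

**Proposition 2.** Every configuration satisfies

$$\operatorname{Rad}(\mathcal C)\le\rho\,\big(A(\mathcal C)+\sqrt{B(\mathcal C)}\big). \tag{10}$$

If the $\chi_i$ are independent, centered and square integrable, then

$$E\Big\|\sum_i\chi_i\Delta_{p_i}\Big\|\le2\rho\Big[\sum_i\Psi_{p_i}E|\chi_i|+\Big(\sum_iNg_{p_i}\Psi_{p_i}E\chi_i^2\Big)^{1/2}\Big]. \tag{11}$$

*Proof.* Dividing all masses by $A+\sqrt B$ gives a configuration admissible in (9), which proves (10). For (11), symmetrize, apply (10) conditionally with $a_i=|\chi_i|$, and use the concavity of the square root. $\square$

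The next statement removes the dependence between the product-limit weights. A distribution is *dominated* by another if it gives no larger a mean to every convex function.

**Proposition 3.** Let $\eta_1,\dots,\eta_m$ be adapted to a filtration $(\mathcal E_j)$, let $K_j\ge0$ be $\mathcal E_{j-1}$-measurable, and let $\zeta_j$ be independent and centered. All these variables are assumed bounded. Suppose that, given $\mathcal E_{j-1}$, the distribution of $\eta_j$ is dominated by that of $t\zeta_j$ at $t=K_j$. Then, for nonrandom vectors $x_j$,

$$E\Big\|\sum_j\eta_jx_j\Big\|\le E\max_jK_j\cdot E\Big\|\sum_j\zeta_jx_j\Big\|.$$

*Proof.* For convex $f$, the function $t\mapsto Ef(t\zeta_j)$ is nondecreasing on $[0,\infty)$. We may therefore replace $K_j$ by its running maximum and add a positive constant, later sent to zero. With $K_0=0$,

$$\sum_j\eta_jx_j=\sum_i(K_i-K_{i-1})\sum_{j\ge i}\frac{\eta_j}{K_j}x_j.$$

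Take the $\zeta_j$ independent of the filtration. In the inner sum replace $\eta_j/K_j$ by $\zeta_j$, successively for $j=m,m-1,\dots,i$. At step $j$, condition on $\mathcal E_{j-1}$ and $\zeta_{j+1},\dots,\zeta_m$. The norm is then a convex function of the coefficient being replaced. Hence

$$E\Big[\Big\|\sum_{j\ge i}\frac{\eta_j}{K_j}x_j\Big\|\ \Big|\ \mathcal E_{i-1}\Big]\le E\Big\|\sum_{j\ge i}\zeta_jx_j\Big\|\le E\Big\|\sum_j\zeta_jx_j\Big\|.$$

Multiply by the nonnegative $\mathcal E_{i-1}$-measurable factor $K_i-K_{i-1}$, take expectations and sum over $i$. $\square$

Each vector $x_k$ in (6) is an average of pairs. A direct application of (11) would, however, charge the late scenarios too often and lose a logarithmic factor. A dyadic decomposition avoids this loss.

**Proposition 4.** In the setting of Section 2.2, let $\mu=\int\psi\,\mathrm dF$. Let $\zeta_k$, $k\in I$, be independent and centered, with

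$$E|\zeta_k|\le\frac2n,\qquad Ng_kE\zeta_k^2\le\frac1n,\qquad E\zeta_k^2\le\frac{k_0}{n^2}. \tag{12}$$

Then $E\|\sum_{k\in I}\zeta_kx_k\|\le40(1+3\mu)\rho$.

*Proof.* Let $J_h=\{2^h,\dots,2^{h+1}-1\}$. When $J_h\subset\{1,\dots,n\}$, let $u_h$ be uniform on the $s_j$, $j\in J_h$. For $2\le j\le n$ with $j\in J_h$, put $b_j=[s_j]-u_{h-1}$.

Thus $b_j$ is the average of $\Delta_p$ over $p=(s_j,s_{j'})$, $j'\in J_{h-1}$, and all these pairs have $g_p=g_j$. Let $\bar\Psi_j$ be the average of their $\Psi_p$. Since $|J_h|=2|J_{h-1}|$,

$$\frac1n\sum_{j=2}^n\bar\Psi_j\le\Lambda,\qquad\text{where }\Lambda=1+3\mu.$$

For $k\in J_l$ with $l\geq1$,

$$\begin{aligned}(k-1)(x_k-b_k)&=-\sum_{2^l\le j<k}b_j+\sum_{i<l}2^i(u_{l-1}-u_i)\\&=-\sum_{2^l\le j<k}b_j+\sum_{h=1}^{l-1}(1-2^{-h})\sum_{j\in J_h}b_j,\end{aligned}$$

where we used $u_h-u_{h-1}=2^{-h}\sum_{j\in J_h}b_j$. So $x_k=b_k+\sum_{2\le j<k}\theta_{kj}b_j$ with $|\theta_{kj}|\le2/k$. Grouping terms by the distance $d$ between the blocks of $k$ and $j$ gives

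$$\sum_{k\in I}\zeta_kx_k=\sum_{k\in I}\zeta_kb_k+\sum_{d\ge0}T_d, \tag{13}$$

$$T_d=\sum_{h\ge1}2^{-h}\sum_{j\in J_h}\chi_d(j)\,b_j,\qquad\chi_d(j)=2^h\sum_{k\in I\cap J_{h+d},\ k>j}\theta_{kj}\zeta_k\quad(j\in J_h).$$

Terms with $j>n$ are understood to be zero.

In the first sum on the right of (13), replace each $b_k$ by one of its pairs, chosen at random. Jensen's inequality, (11) and (12) bound its mean norm by $2\rho(2\Lambda+\sqrt\Lambda)\le6\Lambda\rho$.

For $T_d$, choose at random one index $j$ in each block $J_h$, together with one pair of $b_j$. Given these choices, the coefficients $\chi_d(j)$ are independent, since they involve different blocks $J_{h+d}$. Jensen's inequality and (11) yield

$$E\|T_d\|\le2\rho\Big[\sum_h\sum_{j\in J_h}2^{-h}\bar\Psi_jE|\chi_d(j)|+\Big(\sum_h\sum_{j\in J_h}2^{-h}\bar\Psi_jNg_jE\chi_d(j)^2\Big)^{1/2}\Big].$$

The squares of the $\theta_{kj}$ occurring in $\chi_d(j)$ sum to at most $4\cdot2^{-h-d}$, and $g_j\le g_k$ for $k>j$. Hence (12) gives

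$$2^{-h}Ng_jE\chi_d(j)^2\le\frac{4\cdot2^{-d}}n,\qquad2^{-h}E|\chi_d(j)|\le\frac2n\Big(\frac{k_0}{2^{h+d}}\Big)^{1/2}.$$

Moreover, $\chi_d(j)=0$ unless $k_0<2^{h+d+1}$. Therefore

$$\sum_d2^{-h}E|\chi_d(j)|\le\frac{2\sqrt2}{n(1-2^{-1/2})}\le\frac{10}n.$$

It follows that

$$\sum_dE\|T_d\|\le2\rho\Big(10\Lambda+2\sqrt\Lambda\sum_{d\geq0}2^{-d/2}\Big)\le34\Lambda\rho.$$

Adding the two bounds completes the proof. $\square$

## 4. MAIN RESULTS

The following assumptions hold throughout this section.

**A1.** The data follow the independent censoring model of Section 2.1.

**A2.** The function $\psi:\Xi\to[0,\infty)$ is measurable and vanishes at some $o$, and $F_N$ is completed by a rule satisfying (4).

**A3.** Each $\varphi(\cdot,v)$ is measurable and is integrable under every $F\in\mathcal F_\psi$. There is a countable $\boldsymbol V_0\subset\boldsymbol V$ such that each $\varphi(\cdot,v)$ is the pointwise limit of a sequence $\varphi(\cdot,v_j)$ with $v_j\in\boldsymbol V_0$.

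The second part of A3 only serves to make suprema measurable. Costs and solutions are governed, respectively, by the families

$$\Phi=\{\varphi(\cdot,v):v\in\boldsymbol V\},\qquad\mathcal D=\{\varphi(\cdot,v)-\varphi(\cdot,u):u,v\in\boldsymbol V\}.$$

In the lower bounds, a competing *method* may be randomized. Besides the records, it may use $\varphi$, $c$, $\psi$, the censoring distributions and the values of all $Z_i$.

### 4.1. Precision of expected costs

**Theorem 1.** Assume A1–A3, and let $\mathcal H$ be $\Phi$ or $\mathcal D$. For every $N$ and every $F$ with $\mu=\int\psi\,\mathrm dF<\infty$,

$$E\|F_N-F\|_{\mathcal H}\le1300\,(1+3\mu)\,\rho_N(\mathcal H).$$

*Proof.* We may assume that $\rho=\rho_N(\mathcal H)<\infty$. For a single pair, (10) gives

$$\|\Delta_p\|\le\rho\big(\Psi_p+\sqrt{Ng_p\Psi_p}\big)\le\rho\Big(\frac32\Psi_p+\frac12Ng_p\Big). \tag{14}$$

In the first two steps $F$ is uniform on a finite list.

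*Step 1: the martingale part.* For $k\in I$ let $q_k=\lceil r_k\rceil$ and

$$\zeta_k=S_k\Big(\frac{D_k'}{q_k}-\frac1k\Big),$$

where the $D_k'$ are independent binomial variables with parameters $q_k$ and $1/k$. Then $E|\zeta_k|\le2/n$ and $E\zeta_k^2\le k/(n^2r_k)$. Together with (7), this gives (12).

Given $\mathcal G_k$, the distribution of $\eta_k$ is dominated by that of $K_k\zeta_k$, where

$$K_k=m_k\max(1,q_k/R_k)\ \text{ if }R_k>0,\qquad K_k=0\ \text{ otherwise}.$$

To see this, consider independent, identically distributed centered indicators. If $R_k\ge q_k$, the mean of $R_k$ of them is a conditional expectation of the mean of the first $q_k$. If $R_k<q_k$, the sum of $R_k$ of them is a conditional expectation of the sum of $q_k$. Jensen's inequality applies in both cases.

We have $\max_{k\in I}K_k\le(1+\Gamma)\max_{k\ge\tau}m_k$. Proposition 1 and the Cauchy–Schwarz inequality give $E\max_{k\in I}K_k\le7\sqrt{20}<32$. Apply Proposition 3 in the order $k=n,\dots,k_0$, and then Proposition 4. By (7),

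$$E\|M_\tau-F\|\le1280\,(1+3\mu)\rho.$$

*Step 2: the remaining mass.* We can write $F_N-M_\tau=\hat S_\tau(\nu-Q_\tau)$. Here $\nu$ is a probability measure with $\hat S_\tau\nu\le F_N$. It is carried by $s_1,\dots,s_\tau$ and, if the missing mass is positive, by $e(X_{(N)})$. We claim that, unless $F_N=M_\tau$, every pair $p$ formed by an atom of $\nu$ and an atom of $Q_\tau$ satisfies

$$NS_\tau g_p\le\max(1,\Theta). \tag{15}$$

If $R_\tau=0$, then (5) gives $X_{(N)}<y_\tau$. Hence $S_\tau\le F\{y>X_{(N)}\}$, and $g_p\le g(X_{(N)}+)$ by (4). So the left side of (15) is at most $\Theta$.

If $R_\tau>0$, then $\tau=k_0-1$ and $X_{(N)}\ge y_\tau$, so $g_p\le g_\tau$. For $\tau\ge2$, the left side of (15) is at most $r_\tau<1$. For $\tau=1$ we have $F_N=M_1$. This proves the claim.

Now average (14) over $\nu\otimes Q_\tau$. Since $\hat S_\tau\le1$ and $\hat S_\tau Q_\tau\le M_\tau$,

$$\|F_N-M_\tau\|\le\frac32\rho\Big(1+\int\psi\,\mathrm dF_N+\int\psi\,\mathrm dM_\tau\Big)+\frac12\rho\,m_\tau\max(1,\Theta).$$

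By (7) and Proposition 1, the mean of the right side is at most

$$\rho\,(3+3\mu+\sqrt{15}/2)\le5(1+3\mu)\rho.$$

This proves the theorem for uniform distributions on finite lists.

*Step 3: general $F$.* By (14), the functions $h-h(o)$, $h\in\mathcal H$, are bounded by a common multiple of $1+\psi$. By A3 and dominated convergence, $\|F_N-F\|$ is a countable supremum. By monotone convergence, it suffices to treat a finite subfamily of $\mathcal H$.

Draw a list of $n$ independent scenarios from $F$, and let $F^{(n)}$ be uniform on it. Sample $N$ positions of the list with replacement, censor the resulting scenarios by the $Z_i$, and form the PLE $F_N^{(n)}$. Conditioning on the list and using $E\int\psi\,\mathrm dF^{(n)}=\mu$, we get

$$E\|F_N^{(n)}-F^{(n)}\|\le1300(1+3\mu)\rho.$$

The sampled positions are distinct with a probability $\pi_n$ that tends to one. Given this event, the data are distributed as a censored sample from $F$. Hence

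$$\pi_n\,E\|F_N-F\|\le1300(1+3\mu)\rho+E\|F^{(n)}-F\|.$$

The last term tends to zero by the law of large numbers in $L_1$. $\square$

Both lower bounds rest on the following construction. For a set $D$ of indices, $\mathcal C_D$ denotes the corresponding part of a configuration $\mathcal C$.

**Proposition 5.** Let $\mathcal H$ be $\Phi$ or $\mathcal D$, and let $0\le x<\rho_N(\mathcal H)$. There are a finite set $\boldsymbol V'\subset\boldsymbol V$, a configuration $\mathcal C=(a_i,p_i)$ and a finitely supported distribution $F_0$ with the following properties.

1. For every vector of signs $\sigma$, the measure $F_\sigma=F_0+\frac1{32}\sum_i\sigma_ia_i\Delta_{p_i}$ belongs to $\mathcal F_\psi$.
2. Let $\sigma$ be uniform. The records drawn under $F_\sigma$, together with all $Z_i$, can be realized as functions of $\omega$ and $(\sigma_i)_{i\in D}$. Here $\omega$ is independent of $\sigma$, and the index set $D$ is determined by $\omega$.
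3. With norms taken over the part of $\mathcal H$ given by $\boldsymbol V'$,

$$\operatorname{Rad}(\mathcal C)-E\operatorname{Rad}(\mathcal C_D)\ge0.26\,x. \tag{16}$$

*Proof.* A configuration involves only finitely many scenarios and sign patterns. Hence there are finite sets $\Xi'$ and $\boldsymbol V'$ such that the supremum (9), restricted to them, has a value $\rho'>x$. This value is finite because $\sum a_i\le1$. Take a configuration on $\Xi'$ with $A+B\le1$ and $\operatorname{Rad}\ge0.995\rho'$.

Replace its $i$th pair by $n_i=\max\{1,\lceil(Ng_{p_i}a_i)^2\rceil\}$ copies, each of mass $a_i/\sqrt{n_i}$. Their total mass is $a_i\sqrt{n_i}\le a_i+Ng_{p_i}a_i^2$.

A sum of $n_i$ signs is distributed as its modulus times an independent sign. Its fourth moment is at most $3n_i^2$, so by Hölder's inequality its mean modulus is at least $\sqrt{n_i/3}$. By Jensen's inequality and the monotonicity of $\operatorname{Rad}$, the new configuration, again denoted by $\mathcal C=(a_i,p_i)$, satisfies

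$$A(\mathcal C)\le1,\qquad Ng_{p_i}a_i\le1\ \text{ for all }i,\qquad\operatorname{Rad}(\mathcal C)\ge0.995\rho'/\sqrt3.$$

Write $p_i=(s_i,s_i')$. Let $F_\sigma$ put the mass $a_i/16$ at $s_i$ if $\sigma_i=1$ and at $s_i'$ otherwise, with the remaining mass at $o$. Let $F_0$ be the average of the $F_\sigma$. The first property follows.

To generate the data, give each unit independently the type $i$ with probability $a_i/16$, and otherwise the scenario $o$. A unit of type $i$ has the scenario selected by $\sigma_i$. Let $\omega$ consist of the types and the censoring times. Let $D$ be the set of those $i$ for which some unit of type $i$ has censoring time at least $\min(y(s_i),y(s_i'))$. If $i\notin D$, all units of type $i$ are censored whatever $\sigma_i$ is. This proves the second property.

Finally, $P(i\in D)\le Ng_{p_i}a_i/16\le1/16$, so $EB(\mathcal C_D)\le EA(\mathcal C_D)\le1/16$. Inequality (10), applied to the restricted supremum, gives

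$$E\operatorname{Rad}(\mathcal C_D)\le\Big(\frac1{16}+\frac14\Big)\rho'.$$

Since $0.995/\sqrt3-5/16>0.26$, we obtain (16). $\square$

**Theorem 2.** Assume A1–A3. For every $N$,

$$\frac{\rho_N(\Phi)}{125}\le\inf_T\sup_{F\in\mathcal F_\psi}E\sup_v\big|T(v)-E_F\varphi(\xi,v)\big|\le\sup_{F\in\mathcal F_\psi}E\|F_N-F\|_\Phi\le5200\,\rho_N(\Phi),$$

where the infimum is over all methods $T$ of estimating the expected cost. In particular, $E|\phi^*(F_N)-\phi^*(F)|\le5200\,\rho_N(\Phi)$ for every $F\in\mathcal F_\psi$ and every $c$ with $\phi^*(F)$ finite.

*Proof.* The upper bounds follow from Theorem 1 and from $|\phi^*(F_N)-\phi^*(F)|\le\|F_N-F\|_\Phi$.

For the lower bound, apply Proposition 5 with $\mathcal H=\Phi$, and include the randomization of $T$ in $\omega$. Given $\omega$ and $(\sigma_i)_{i\in D}$, the error of $T$ on $\boldsymbol V'$ is a fixed vector minus the symmetric vector

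$$\frac1{32}\sum_{i\notin D}\sigma_ia_i\int\varphi(\cdot,v)\,\mathrm d\Delta_{p_i},\qquad v\in\boldsymbol V'.$$

A shift cannot decrease the mean norm of a symmetric vector. The risk averaged over $\sigma$ is thus at least

$$\frac1{32}E\operatorname{Rad}(\mathcal C_{D^c})\ge\frac1{32}\big(\operatorname{Rad}(\mathcal C)-E\operatorname{Rad}(\mathcal C_D)\big)\ge\frac x{125}.$$

Let $x$ increase to $\rho_N(\Phi)$. $\square$

### 4.2. Precision of optimal solutions

Choosing a good solution might be much easier than estimating all the costs. The next theorem shows that, in the worst case over $c$, it is as hard as estimating all their differences.

**Theorem 3.** Assume A1–A3, and let $N$ be arbitrary.

1. For every $F\in\mathcal F_\psi$, every $c$ with $\phi^*(F)$ finite, and every measurable minimizer $v_N^*$ of $\phi_{F_N}$,

$$E\big[\phi_F(v_N^*)-\phi^*(F)\big]\le5200\,\rho_N(\mathcal D).$$

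2. With the infimum taken over all methods $\hat v$ of choosing a solution,

$$\sup_c\ \inf_{\hat v}\ \sup_{F\in\mathcal F_\psi}E\big[\phi_F(\hat v)-\phi^*(F)\big]\ge\frac{\rho_N(\mathcal D)}{250}.$$

It suffices here to take those $c$ for which $\{c<\infty\}$ is finite and nonempty.

*Proof.* For every feasible $u$ we have $\phi_{F_N}(v_N^*)\le\phi_{F_N}(u)$, and hence

$$\phi_F(v_N^*)-\phi_F(u)\le\|F_N-F\|_{\mathcal D}.$$

The first assertion follows from Theorem 1.

For the second, apply Proposition 5 with $\mathcal H=\mathcal D$. Put $c(v)=-E_{F_0}\varphi(\xi,v)$ on $\boldsymbol V'$ and $c=\infty$ elsewhere. On $\boldsymbol V'$,

$$\phi_{F_\sigma}(v)=\frac1{32}W(v),\qquad W(v)=\sum_i\sigma_ia_i\int\varphi(\cdot,v)\,\mathrm d\Delta_{p_i}.$$

By symmetry,

$$\operatorname{Rad}(\mathcal C)=E\big(\max_vW(v)-\min_vW(v)\big)=-2E\min_vW(v).$$

Let $W_D$ be the part of the sum with $i\in D$. We may assume that $\hat v\in\boldsymbol V'$. It is a function of $\omega$, enlarged by its randomization, and of $(\sigma_i)_{i\in D}$. Given these, the other signs are centered. Therefore

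$$EW(\hat v)=EW_D(\hat v)\ge E\min_vW_D(v)=-\tfrac12E\operatorname{Rad}(\mathcal C_D).$$

By (16), the regret averaged over $\sigma$ is at least

$$\frac1{64}\big(\operatorname{Rad}(\mathcal C)-E\operatorname{Rad}(\mathcal C_D)\big)\ge\frac x{250}.$$

Let $x$ increase to $\rho_N(\mathcal D)$. $\square$

**Corollary 1.** Assume A1–A3, and consider the minimax error of Theorem 2 or the minimax regret of Theorem 3.

1. Up to a universal factor, it depends on the sample size and the censoring distributions only through the function $t\mapsto Ng(t)$.
2. Suppose that two observation schemes satisfy $Ng\ge\gamma N'g'$ with $0<\gamma\le1$. Then its value for the first scheme is at most a universal multiple of $\gamma^{-1/2}$ times its value for the second.

*Proof.* The scheme enters (9) only through $Ng$. If a configuration is admissible for the first scheme, multiplying its masses by $\sqrt\gamma$ makes it admissible for the second. $\square$

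**Remark 2.** Minimaxity cannot hold separately for each $c$. Already for complete data, Shalev-Shwartz et al. [13] give programs that some method solves consistently while empirical minimization fails.

A completion of the PLE is needed as well. Let $\Xi=[0,\infty)$ and $\psi=0$, let the $Z_i$ be standard exponential, and let $\Phi$ consist of the single function $1[y>0]$. Only pairs with $g_p=1$ contribute to (9), so $\rho_N(\Phi)\le N^{-1/2}$. Under $F=[t]$ with $t\to\infty$, all records are censored with probability tending to one. The uncompleted PLE then returns $0$ instead of $1$. So does inverse probability weighting with the true censoring distribution. Neither estimate has the property stated in Theorem 2.

## 5. EXAMPLES

In this section the scenarios are nonnegative lifetimes. Write the pairs of a configuration admissible in (9) as $y_i\le y_i'$, and put

$$W(t)=\sum_i\varepsilon_ia_i1[y_i\le t<y_i'],\qquad U(t)=EW(t)^2.$$

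### 5.1. Lipschitz costs

Let $\mathcal L$ be the family of 1-Lipschitz functions vanishing at zero. Every program with a 1-Lipschitz random cost uses a subfamily of $\mathcal L$, once $\varphi(0,v)$ is absorbed in $c$. For $\Phi=\mathcal L$ we have $\rho_N(\mathcal D)=2\rho_N(\mathcal L)$ and $\operatorname{Rad}(\mathcal C)=E\int|W(t)|\,\mathrm dt$.

Let $\psi$ be nondecreasing. A pair contributing to $W(t)$ has $\Psi_p\ge1+\psi(t)$ and $g_p\ge g(t)$. Hence

$$\operatorname{Rad}(\mathcal C)\le\int\sqrt{U(t)}\,\mathrm dt,\qquad\sqrt{U(t)}\le\min\Big\{\frac1{1+\psi(t)},\frac1{\sqrt{Ng(t)(1+\psi(t))}}\Big\}. \tag{17}$$

Consider first the tail condition used in [16]. Let $F$ and $g$ be continuous, let $\overline F$ be the survival function, and suppose that $g\ge a\overline F^{\,b}$ on $[0,\infty)$ for some $a,b>0$. Use Efron's completion. Take $\Xi=\{t\ge0:\overline F(t)>0\}$ and $\psi=\overline F^{-\theta}-1$ with $0<\theta<1$, so that $\int\psi\,\mathrm dF=\theta/(1-\theta)$. Bounding the minimum in (17) by a weighted geometric mean gives, for $0<\beta\le1/2$,

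$$\rho_N(\mathcal L)\le(aN)^{-\beta}\int_\Xi\overline F(t)^{\theta(1-\beta)-b\beta}\,\mathrm dt.$$

Suppose that $\overline F(t)=O(t^{-\alpha})$ with $\alpha>1$, and that

$$\beta\le\frac12,\qquad\beta<\frac1{1+b}\Big(1-\frac1\alpha\Big).$$

For $\theta$ near one the integral is finite, and (14) supplies the integrability in A3. By Theorem 1, the mean error of the optimal value and the mean regret are both $O(N^{-\beta})$. For exponential tails the factor $1-1/\alpha$ can be dropped. The almost sure bounds of [16] for the optimal value have $2+b$ in place of $1+b$.

Next let $\Xi=[0,\infty)$, $\psi(y)=y^\alpha$ and $g(t)=(1+t)^{-\lambda}$ for $t\ge0$, where $\alpha>1$ and $\lambda\ge0$. For $N\ge2$, with constants depending on $\alpha$ and $\lambda$,

$$\rho_N(\mathcal L)\asymp\begin{cases}N^{-1/2},&\alpha>2+\lambda,\\(N^{-1}\ln N)^{1/2},&\alpha=2+\lambda,\\N^{-(\alpha-1)/(\alpha+\lambda)},&\alpha<2+\lambda.\end{cases}$$

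For the upper bounds put $T=N^{1/(\alpha+\lambda)}$, and use (17) on $[0,1]$ and $[T,\infty)$. On $[1,T]$, note that $\int Ng(t)U(t)t^{\alpha-1}\,\mathrm dt\le B(\mathcal C)\le1$. The Cauchy–Schwarz inequality gives

$$\int_1^T\sqrt{U(t)}\,\mathrm dt\le\Big(\frac1N\int_1^T\frac{t^{1-\alpha}}{g(t)}\,\mathrm dt\Big)^{1/2},$$

and the three upper bounds follow. With a small constant $\kappa>0$, they are attained, respectively, by the following configurations:

- the pair $(0,1)$ with mass $\kappa N^{-1/2}$;
- the pairs $(2^j,2^{j+1})$, $0\le j<m=\lceil\log_2T\rceil$, with masses $\kappa2^{-j}(Nm)^{-1/2}$;
- the pair $(T,2T)$ with mass $\kappa T^{-\alpha}$.

### 5.2. Preventive maintenance

In the example of [16], a component is renewed at failure for the price $C_1$, or preventively at age $v\in[0,T]$ for the price $C_2<C_1$. The criterion to be maximized is the mean of

$$\frac{\min(y,v)}{C_1}+\Big(\frac1{C_2}-\frac1{C_1}\Big)\,v\,1[y>v].$$

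Let $\varphi$ be its negative. It is discontinuous, so results for Lipschitz costs do not cover it. It is bounded and right-continuous in $v$, so A3 holds. Take $\Xi=[0,\infty)$ and $\psi=0$, which admits all lifetime distributions. For any censoring scheme satisfying A1,

$$\frac12\Big(\frac1{C_2}-\frac1{C_1}\Big)\frac T{\sqrt{1+Ng(T)}}\le\rho_N(\Phi)\le\frac4{C_2}\,\frac T{\sqrt{1+Ng(T)}}.$$

The lower bound comes from the pair $(T,T+1)$ with mass $\frac12(1+Ng(T))^{-1/2}$.

For the upper bound, the norm in (8) is at most $(T/C_2)\sup_{t\le T}|W(t)|$. On $[0,T]$, the function $W$ is a difference of two partial-sum processes, both involving only pairs with $y_i\le T$. Since $a_i^2\le a_i$, these pairs satisfy $\sum a_i^2\le(1+Ng(T))^{-1}$. Doob's inequality completes the bound.

As $\varphi(\cdot,0)=0$, we have $\rho_N(\Phi)\le\rho_N(\mathcal D)\le2\rho_N(\Phi)$. For fixed $T$, $C_1$ and $C_2$, the minimax regret in the sense of Theorem 3 is therefore of order $(1+Ng(T))^{-1/2}$. Its order is set by the expected number of units whose follow-up reaches $T$, whatever the overall proportion of censored records.

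## 6. CONCLUSION

Under independent right censoring and one moment bound, the quantity $\rho_N$ gives the attainable precision of a stochastic program up to universal factors, at every sample size. The completed product-limit estimate attains this precision for the expected cost, uniformly in the decision, and for the regret, in the worst case over the deterministic cost. Knowledge of the censoring distributions, or of all censoring times, can improve on it only by a constant factor.

The constants are far from optimal. We do not claim minimaxity for estimating the optimal value of one fixed program. Censoring that depends on earlier outcomes, and covariates observed on censored units, are outside the model considered here.
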